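# The Price of Complexity Regularization in Concept Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much complexity regularization can achieve when the classes, the penalties, and the tie-breaking order are chosen freely, but before seeing the data. Consider a family of distributions on the unit cube whose densities are uniformly bounded, and in which the density of the label 0 is uniformly bounded below on a fixed subcube. If some rule has excess error at most $R(k)$ on the family from $k$ samples, then some penalized empirical error minimizer has excess error $O(\min_k\{R(k)+k/n\})$ from $n$ samples. We construct families on which no penalized minimizer does better. In the worst case over such families, the rate $n^{-a}$ therefore becomes exactly $n^{-a/(a+1)}$. With the penalty of Lugosi and Zeger and the best sequence of classes, the corresponding exponent is exactly $a/(2a+1)$. We also give a family in which a threshold on the line is always optimal and the rate $1/n$ is attainable, while every penalized minimizer has worst-case excess error of order at least $n^{-1/2}$.**

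***Index Terms*—Classification, structural risk minimization, lower bounds, rates of convergence, decision lists.**

## I. Introduction

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{0,1\}$ with distribution $P$. A classifier $\phi$ has error probability $L(\phi)=\boldsymbol P\{\phi(X)\ne Y\}$, and $L^*$ is the least value of $L$. A *rule* is a sequence $g_1,g_2,\ldots$, where $g_k$ is a Borel function that predicts $Y$ from $X$ and $k$ independent training pairs. Its *excess error* is
$$\mathcal E_P(g_k)=\boldsymbol E L(g_k)-L^*.$$

Structural risk minimization, or complexity regularization (Vapnik and Chervonenkis [24], Barron [6]), starts from classes $\mathcal C^{(1)},\mathcal C^{(2)},\ldots$ of finite VC dimension. It minimizes $\hat L_n(\phi)+r(j,n)$ over $j$ and $\phi\in\mathcal C^{(j)}$, where $\hat L_n$ is the fraction of misclassified training pairs. Lugosi and Zeger [19] use the penalty
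$$r(j,n)=\sqrt{\frac{\log\big(4e^8S(\mathcal C^{(j)},n^2)\big)+j}{2n}},\tag{1}$$
where $S$ is the shatter coefficient. They prove that the selected classifier $\phi_n^*$ obeys
$$\boldsymbol P\Big\{L(\phi_n^*)-\inf_{\phi\in\mathcal C^{(k)}}L(\phi)\ge t\Big\}\le e^{-nt^2/2}+4e^8S(\mathcal C^{(k)},n^2)e^{-nt^2/8}\tag{2}$$
for every $k$ and $t\ge4r(k,n)$. This gives the rate $\sqrt{\log n/n}$ whenever one of the classes contains an optimal classifier. If also $L^*=0$, they obtain $\log n/n$ with a distribution-dependent constant, and they observe that a very wide range of penalties will do.

How far can such freedom take the method? It is known that the exponent $1/2$ cannot be improved in general (Devroye and Lugosi [9], Hanneke and Moran [12]). Those lower bounds hold for all rules, however, so they do not measure the cost of using this particular method. We study that cost. Suppose that *some* rule attains a given rate on a family of distributions. We ask what rate can then be guaranteed by minimizing a penalized empirical error, with classes and penalties designed for the family.

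Under the density assumptions of Section II, and in the worst case over families, the answer is as follows.

| Rate of some rule | Best classes and best data-independent penalty | Best classes and penalty (1) |
|---|---|---|
| $n^{-a}$ | $n^{-a/(a+1)}$ | $n^{-a/(2a+1)}$ |

The middle column is established by Theorems 1 and 2, and the last by Theorem 4. Theorem 3 shows that for $a\ge1$ the loss in the middle column occurs even when a threshold is optimal. In particular, the exponent $1/2$ of [19] cannot be improved by any classes or penalties on a certain family where another rule attains $1/n$.

The closest earlier lower bounds fix the candidate classifiers. Kearns, Mansour, Ng, and Ron [16] give two model selection problems that no single penalty-based algorithm handles well. Lecué [17] shows that penalized minimization over a certain finite dictionary, with penalties of bounded size, is slow even under a margin condition. Mendelson [21] proves $n^{-1/2}$ lower bounds for empirical minimization over a given class. Our bounds allow arbitrary candidates and penalties of any size. Audibert and Tsybakov [4] compare plug-in rules with empirical minimizers, but their lower bounds again apply to all rules. In multiclass learning, Asilis *et al.* [3] obtain nearly optimal rules from regularizers that see the test point and the unlabeled data, and Hou [15] shows that seeing only the test point does not suffice.

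Our examples encode the optimal classifier in the distribution of $X$, a device familiar from semi-supervised learning [11]. The main step is to show that a penalized minimizer can read this encoding only through a decision list, whose width is controlled by $n$ times its excess error.

## II. Penalized Minimizers

A rule $\phi_n$ is a *penalized minimizer* if for each $n$ there are a totally ordered set $\Gamma_n$ of Borel classifiers and a function $r_n:\Gamma_n\to\mathbb R$ such that $\phi_n$ is the first minimizer of
$$\hat L_n(\phi)+r_n(\phi).$$
We assume that this minimizer exists almost surely and defines a measurable rule. The set, its order, and the penalty do not depend on the data, and are otherwise unrestricted. The rules of [6], [19], and [24], with ties broken in a fixed order, are of this form. Some convention on ties is needed, since for nonatomic $X$ any rule can be made to fit the data by changing it at the sample points.

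Let $\mathcal D_M$ be the set of distributions with a joint density $p$ satisfying $p(x,0)+p(x,1)\le M$. Let $\mathcal D_M^+$ consist of those for which also $p(x,0)\ge1/M$ almost everywhere on $[0,1/2]^d$. For a nonincreasing function $R:\{1,2,\ldots\}\to(0,1]$, put
$$\bar R(n)=\min_{k\ge1}\Big(R(k)+\frac kn\Big).$$

*Theorem 1:* For every such $R$ there is a family $\mathcal P_R\subset\mathcal D_2^+$, with $d=1$ and $L^*=0$, having the following properties.

a) Some rule satisfies $\sup_{P\in\mathcal P_R}\mathcal E_P(g_k)\le\max\{R(k),e^{-k/4000}\}$ for all $k$.

b) For a universal constant $c>0$ and all sufficiently large $n$, every penalized minimizer satisfies
$$\sup_{P\in\mathcal P_R}\mathcal E_P(\phi_n)\ge c\,\bar R(n).$$

The next result shows that no family in $\mathcal D_M^+$ is worse.

*Theorem 2:* For every rule $g_k$, every $M$, and every sequence of positive integers $k_n$, there is a penalized minimizer, with each $\Gamma_n$ finite, such that
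$$\mathcal E_P(\phi_n)\le\mathcal E_P(g_{k_n})+C\,\frac{k_n}{n}$$
for all $n$ and $P\in\mathcal D_M^+$. The constant $C$ depends only on $M$ and $d$.

To write this rule in the format of [19], list the members of all the $\Gamma_n$ as one-element classes, and at sample size $n$ give a prohibitive penalty to those outside $\Gamma_n$. Taking $R(k)=k^{-a}$ and $R(k)=e^{-k/4000}$ in Theorem 1 gives the following.

*Corollary 1:* If some rule has excess error $O(n^{-a})$ uniformly over a subfamily of $\mathcal D_M^+$, then some penalized minimizer has excess error $O(n^{-a/(a+1)})$ uniformly over it. An exponential rate similarly yields $O(\log n/n)$. For $d=1$ and $M\ge2$, neither conclusion can be improved in general.

*Remark:* Theorem 1 bounds a supremum over distributions. It does not conflict with the distribution-dependent $O(\log n/n)$ bound of [19], nor does it show that the logarithm there is necessary. Lower bounds for a single distribution appear in Section V.

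*Remark:* Theorem 2 fails if atoms are allowed. Let $X$ be uniform on $\{x_1,x_2\}$. Let $\boldsymbol P\{Y=1\mid X=x_1\}=(1+t)/2$, and let $\boldsymbol P\{Y=1\mid X=x_2\}$ be $0.9$ or $0.8$ according to the sign of $t$. The labels at $x_2$ give an exponential rate. A penalized minimizer with vanishing excess error must, with probability tending to one, select the better of the two classifiers that equal 1 at $x_2$. That comparison ignores the labels at $x_2$, so the excess error is at least of order $n^{-1/2}$ for one of $t=\pm1/(20\sqrt n)$.

We do not know whether $\mathcal D_M^+$ can be replaced by $\mathcal D_M$ in Theorem 2.

## III. Proof of Theorem 1

Throughout, $N$ is a power of two exceeding a sufficiently large universal constant. By the Varshamov–Gilbert bound [23, Lemma 2.9], there is a set $\Sigma_N\subset\{0,1\}^N$ of at least $2^{N/8}$ words with pairwise Hamming distances at least $N/8$.

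Let $A$ be an interval of length $\alpha$, divided into $N$ equal cells, and number the two halves of each cell 0 and 1. For $\sigma\in\Sigma_N$, let $\psi_\sigma$ equal $1$ on half $\sigma_i$ of cell $i$, $-1$ on the other half, and $0$ outside $A$. We say that $\sigma$ is *written on* $A$ if, on $A$, the density of $X$ is $1+\psi_\sigma/2$ and $Y=0$. Writing $\ell(\phi)$ for the Lebesgue measure of $\{x\in A:\phi(x)=1\}$, we then have
$$L(\phi)-L^*\ge\ell(\phi)/2.\tag{3}$$

An unrestricted rule can read the word from $O(N/\alpha)$ observations.

*Lemma 1:* There is a decoder, depending only on $A$, that recovers the word written on $A$ from $k$ observations with error probability at most $2e^{-\alpha k/2000}$, provided that $N\le\alpha k/2000$.

*Proof:* Maximize $\sum_{j\le k}\psi_{\sigma'}(X_j)$ over all $\sigma'\in\Sigma_{N'}$ with $N'\le\alpha k/2000$. If there are no such words, return a fixed word.

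For a competitor $\sigma'\ne\sigma$, the integral $\int\psi_\sigma\psi_{\sigma'}$ is zero if $N'\ne N$, and at most $3\alpha/4$ if $N'=N$. Hence $\xi=\psi_\sigma(X)-\psi_{\sigma'}(X)$ satisfies $|\xi|\le2$, $\boldsymbol E\xi\ge\alpha/8$, and $\boldsymbol E\xi^2\le4\alpha$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\boldsymbol Ee^{-\xi/64}\le e^{-\alpha/1024}$. The error probability is therefore at most
$$2^{1+\alpha k/2000}e^{-\alpha k/1024}\le2e^{-\alpha k/2000}.\qquad\square$$

A *term* is a subset of $\{0,1\}^N$ obtained by fixing at most $N/200$ coordinates. A *decision list* (Rivest [22]) is a sequence of terms, each carrying a value, that ends with the whole cube. Its value at $\sigma$ is that of the first term containing $\sigma$. The number of terms is
$$T\le(400e)^{N/200}\le2^{N/16}.\tag{4}$$
Repeated terms are redundant, so a decision list takes at most $T$ values.

Let $B$ be an interval disjoint from $A$, also divided into $N$ equal cells. Define two probability measures. Under $\mu_\sigma$, $X$ is uniform on $\{\psi_\sigma=1\}$ and $Y=0$. Under $\nu_\sigma$, $X$ is uniform on $B$ and $Y=\sigma_i$ on cell $i$. We consider distributions of the form
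$$P_\sigma=\frac\alpha2\mu_\sigma+\theta\nu_\sigma+Q,\qquad\sigma\in\Sigma_N,\tag{5}$$
where the nonnegative measure $Q$ does not depend on $\sigma$. If $Q$ has density $1/2$ and label 0 on $A$, then $\sigma$ is written on $A$.

*Lemma 2:* There is a universal $\epsilon\in(0,1)$ with the following property. Let $\phi_n$ be a penalized minimizer, and let $0\le\theta\le\epsilon N/n$ in (5). On one probability space there are samples $D(\sigma)$ of size $n$ from $P_\sigma$, and a random set $G\subset\Sigma_N$, such that the classifiers $\phi^\sigma$ selected from $D(\sigma)$ satisfy:

1) almost surely, some decision list has the value $\phi^\sigma$ at every $\sigma\in G$;

2) $\boldsymbol P\{\sigma\notin G,\ \ell(\phi^\sigma)\le\epsilon N/n\}\le1/20$ for each $\sigma$.

*Proof:* Independently assign each index $j\le n$ to one of the three components of (5), with probabilities equal to their masses.

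- In the first case, draw a uniform cell number $I_j$ and independent uniform points $V_j^0,V_j^1$ in the two halves of cell $I_j$ of $A$. The $j$th pair of $D(\sigma)$ is $(V_j^{\sigma_{I_j}},0)$.
- In the second case, draw a uniform $I_j$ and a uniform point in cell $I_j$ of $B$. Its label in $D(\sigma)$ is $\sigma_{I_j}$.
- In the third case, draw a pair from the normalized $Q$ and use it in every sample.

Let $W(\sigma)$ consist of all $I_j$ of the second kind, together with those $I_j$ of the first kind for which $\phi^\sigma$ equals 1 at the *unused* point $V_j^{1-\sigma_{I_j}}$. Let $K_\sigma$ be the set of words that agree with $\sigma$ on $W(\sigma)$, and put $G=\{\sigma:|W(\sigma)|\le N/200\}$.

Let $v_\sigma(\phi)$ be the pair consisting of the penalized empirical error of $\phi$ on $D(\sigma)$ and $\phi$ itself. Under the lexicographic order, $\phi^\sigma$ is the unique minimizer of $v_\sigma$. If $\sigma'\in K_\sigma\cap\Sigma_N$, then $\phi^\sigma$ correctly classifies every pair of $D(\sigma')$ that differs from its counterpart in $D(\sigma)$. Consequently,
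$$v_{\sigma'}(\phi^\sigma)\le v_\sigma(\phi^\sigma).\tag{6}$$

List the terms $K_\sigma$, $\sigma\in G$, in nondecreasing order of $v_\sigma(\phi^\sigma)$, give $K_\sigma$ the value $\phi^\sigma$, and append the whole cube with an arbitrary value. For $\sigma\in G$, let $K_{\sigma'}$ be the first term containing $\sigma$. It comes no later than $K_\sigma$. By (6), with the roles of the two words exchanged,
$$v_\sigma(\phi^{\sigma'})\le v_{\sigma'}(\phi^{\sigma'})\le v_\sigma(\phi^\sigma).$$
Thus $\phi^{\sigma'}=\phi^\sigma$, which proves 1).

For 2), fix $\sigma$. Let $n_i$ count the indices of the first kind with $I_j=i$, so that $\boldsymbol En_i=n\alpha/(2N)$. Call cell $i$ *crowded* if $n_i>\epsilon^{-1/2}\boldsymbol En_i$. The expected number of crowded cells is at most $\sqrt\epsilon N$. The expected number of indices of the second kind is $n\theta\le\epsilon N$.

Condition on the kinds, the cell numbers, and $D(\sigma)$. This determines $\phi^\sigma$, while the unused points remain uniform on half-cells of length $\alpha/(2N)$. Hence the conditional expected number of uncrowded cells that enter $W(\sigma)$ through an unused point is at most $\epsilon^{-1/2}n\,\ell(\phi^\sigma)$. Altogether,
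$$\boldsymbol E\big\{|W(\sigma)|\,I_{\{\ell(\phi^\sigma)\le\epsilon N/n\}}\big\}\le3\sqrt\epsilon\,N.$$
Markov's inequality gives 2) when $600\sqrt\epsilon\le1/20$. $\square$

We now define $\mathcal P_R$. Take $A=[0,1/2)$ and $B=[1/2,3/4)$. A member of the family is specified by $N$, a word $\sigma\in\Sigma_N$, and a number
$$0\le\theta\le\min\{1/2,R(4000N)\}.$$
It has $\sigma$ written on $A$, equals $\theta\nu_\sigma$ on $B$, and spreads the remaining mass uniformly over $[3/4,1]$ with label 0. It belongs to $\mathcal D_2^+$, has $L^*=0$, and is of the form (5).

For a), decode the word by Lemma 1, label the cells of $B$ accordingly, and predict 0 elsewhere. The error is always at most $\theta$, and is zero if the word is right. If $4000N\le k$, its expectation is at most $e^{-k/4000}$. Otherwise $\theta\le R(k)$.

For b), let $k^*$ be the largest $k$ with $R(k)\ge k/n$. Then $k^*\le n$, $k^*\to\infty$, and $\bar R(n)\le2(k^*+1)/n$. Let $N$ be the largest power of two with $4000N\le k^*$, and put $\theta=\epsilon N/n$. This value is allowed, because $\theta\le1/2$ and
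$$\theta\le k^*/n\le R(k^*)\le R(4000N).$$
It is also at least a universal constant times $\bar R(n)$.

Suppose that $\mathcal E_{P_\sigma}(\phi_n)\le\theta/100$ for all $\sigma\in\Sigma_N$, and write $L_\sigma$ for the error under $P_\sigma$. By Markov's inequality, (3), and Lemma 2, each $\sigma$ satisfies
$$\boldsymbol P\{\sigma\in G,\ L_\sigma(\phi^\sigma)<\theta/16\}\ge1-\frac{16}{100}-\frac1{20}>\frac12.$$
So, with positive probability, these events hold simultaneously for at least half of $\Sigma_N$. For distinct words, $L_\sigma(\phi)+L_{\sigma'}(\phi)\ge\theta/8$ for every $\phi$, so the corresponding classifiers $\phi^\sigma$ are distinct. A decision list then takes at least $2^{N/8-1}$ values, contradicting (4). $\square$

## IV. Proof of Theorem 2

Each candidate classifier will carry preassigned labels on a small set, with room for only $k$ exceptions. To fit the data, it must use these exceptions to name $k$ sample points. Elsewhere it follows the given rule, trained on the points it has named. The points are picked by the smallest of a set of random marks, as in Broder's sampling method [8].

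Fix $n$ and $k=k_n$. We may assume $k<n$. Partition $[0,1]^d$ into $m$ equal dyadic cubes, called cells, where $m$ will be very large. Number them so that cells $1,\ldots,m'$ make up $[0,1/2]^d$.

Borel sets can be approximated in measure by unions of dyadic cubes, and the densities in $\mathcal D_M$ are uniformly bounded. Hence, for all large $m$, there is a rule $\bar g$ that sees its $k$ training points and its test point only through their cells, and satisfies
$$\boldsymbol EL(\bar g)\le\boldsymbol EL(g_k)+1/n\qquad\text{for all }P\in\mathcal D_M.\tag{7}$$

*The candidates.* To each ordered pair of cells $(c,i)$ attach a mark $U_{ci}\in[0,1]$ and a bit $Z_{ci}$. They will be chosen below, with all marks distinct. A *description* consists of a cell $c\le m'$, a number $\tau\in\{U_{c1},\ldots,U_{cm}\}$, a set $F$ of $k$ cells, and a set $E$ of at most $n$ cells. Its classifier is defined as follows.

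- On the cells $i<c$, it equals 1.
- On the cells $i>c$ with $U_{ci}<\tau$ and $i\notin F$, it equals $1-Z_{ci}$.
- On the other cells, it follows $\bar g$ trained on the pairs $(i,Z_{ci})$, $i\in F$, taken in increasing order of $U_{ci}$. This prediction is reversed on cells belonging to $E$.

Order the descriptions by decreasing $c$, then by decreasing $\tau$, and then in any fixed way. Order their classifiers by first appearance, and give them strictly increasing penalties in $[0,1/n)$. If some description fits the data without error, then $\phi_n$ is the classifier of the first one that does.

*The selected description.* Let $(X_0,Y_0)$ be a test pair. From now on, $c$ is the first of the cells $1,\ldots,m'$ that contains a training point with label 0, or $m'$ if there is none. Let $\Omega$ be the event that such a point exists and that $X_0,\ldots,X_n$ lie in distinct cells. Then
$$\boldsymbol P\{\Omega^c\}\le e^{-n2^{-d}/M}+(n+1)^2M/m.\tag{8}$$
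The mark of a point in cell $i$ is $U_{ci}$. Call a training pair *caught* if it lies in a cell $i>c$ and has label $Z_{ci}$.

Suppose that $\Omega$ holds and at least $k+1$ pairs are caught. No description that starts with a cell larger than $c$ fits the data. A triple $(c,\tau,F)$ can be completed to a fitting description exactly when $F$ contains the cells of all caught pairs with marks below $\tau$. In the first fitting description, therefore, $\tau$ is the $(k+1)$st smallest mark of a caught pair, and $F$ consists of the cells of the first $k$ caught pairs.

Let $\Psi(P)$ be the probability that $\Omega$ holds and at least one of the following occurs:

- $X_0$ lies in a cell $i\le c$;
- at most $k$ caught pairs have marks below that of $X_0$;
- $\bar g$, trained on the first $k$ caught pairs, misclassifies $(X_0,Y_0)$.

If $\Omega$ holds and none of these occurs, then $\phi_n(X_0)=Y_0$ unless $X_0$ falls in a cell of the selected set $E$. Thus
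$$\boldsymbol EL(\phi_n)\le\Psi(P)+\boldsymbol P\{\Omega^c\}+nM/m.\tag{9}$$

*Random marks.* Draw all marks and bits independently and uniformly. On $\Omega$, this amounts to attaching independent uniform pairs $(U_j,Z_j)$ to the observations $j=0,\ldots,n$, independently of the data. The marks $U_j$ and the indicators of $Y_j=Z_j$ are then jointly independent of the data. The probability that at most $k$ training pairs have both $Y_j=Z_j$ and $U_j<U_0$ is
$$\int_0^1\boldsymbol P\{\mathrm{Bin}(n,u/2)\le k\}\,du\le\frac{2(k+1)}{n+1}.$$

Outside this event, let $j_1,\ldots,j_{k+1}$ be the training indices with $Y_j=Z_j$ that have the smallest marks. These indices are independent of the data. If none of $X_0,X_{j_1},\ldots,X_{j_{k+1}}$ lies in a cell $i\le c$, they index the first $k+1$ caught pairs, and only the third event above can occur. Its contribution is at most $\boldsymbol EL(\bar g)$.

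For a fixed $j$, let $c'\ge c$ be defined like $c$, but without observation $j$. Since $P\in\mathcal D_M^+$, we have $\boldsymbol P\{c'>i\}\le(1-i/(Mm))^{n-1}$ for $i<m'$, and so $\boldsymbol Ec'\le1+Mm/n$. As $X_j$ is independent of $c'$, it lies in a cell $i\le c$ with probability at most $M/m+M^2/n$. Averaging over the marks and bits, we obtain
$$\boldsymbol E\Psi(P)\le\boldsymbol EL(\bar g)+\frac{2(k+1)}{n+1}+(k+2)\Big(\frac Mm+\frac{M^2}n\Big).\tag{10}$$

*One choice for all distributions.* Changing one pair $(U_{ci},Z_{ci})$ affects the event defining $\Psi$ only if $c\ne i$ and both cells contain an observation. It therefore changes $\Psi(P)$ by at most $((n+1)M/m)^2$. There are $m^2$ such pairs, so McDiarmid's inequality [20] gives
$$\boldsymbol P\{\Psi(P)>\boldsymbol E\Psi(P)+1/n\}\le\exp\Big(-\frac{2m^2}{n^2(n+1)^4M^4}\Big).\tag{11}$$

The quantity $\Psi(P)$ depends on $P$ only through the $2m$ probabilities of the labeled cells, and it is $(n+1)$-Lipschitz in their total variation distance. In this distance, $\mathcal D_M^+$ contains an $n^{-2}$-net of at most $(mn^2+1)^{2m}$ elements. For large $m$, the sum of (11) over the net is less than one. Hence some fixed marks and bits satisfy $\Psi(P)\le\boldsymbol E\Psi(P)+5/n$ for every $P\in\mathcal D_M^+$. Combining this with (7)–(10), for $m$ large enough, proves the theorem. $\square$

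## V. Threshold Concepts

The optimal classifiers of $\mathcal P_R$ form a class of infinite VC dimension. We now turn to the simplest setting of [19, Corollary 2], in which a threshold $I_{\{x>t\}}$ has error $L^*$. We also ask whether the number $k_n$ in Theorem 2 can be chosen automatically, as the class index is in (2).

*Theorem 3:* Let $d=1$. There is a rule $g_k$ with the following properties.

a) For each $a\ge1$ there is a family $\mathcal T_a\subset\mathcal D_2^+$, in every member of which some threshold has error $L^*$, such that $\sup_{\mathcal T_a}\mathcal E_P(g_k)=O(k^{-a})$. For some $c_a>0$ and all large $n$, every penalized minimizer satisfies
$$\sup_{P\in\mathcal T_a}\mathcal E_P(\phi_n)\ge c_an^{-a/(a+1)}.$$

b) For each penalized minimizer and each positive sequence $\delta_n\to0$, there is a single $P\in\mathcal T_a$ with $\mathcal E_P(\phi_n)\ge\delta_nn^{-a/(a+1)}$ for infinitely many $n$.

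c) For no constant $C$ does a penalized minimizer satisfy, uniformly over $\mathcal D_2^+$,
$$\mathcal E_P(\phi_n)\le C\min_{k\ge1}\Big(\mathcal E_P(g_k)+\frac kn\Big)+o(n^{-1/2}).$$

*Remark:* For $a=1$ the factor $\delta_n$ cannot be removed, because empirical minimization over a VC class has rate $o(n^{-1/2})$ for each fixed distribution (Hanneke and Xu [13]). Combining infinitely many scales to obtain a single distribution is a standard technique; see Antos and Lugosi [2].

*Proof:* We first hide one bit in each word. There are at most $(2T)^T$ functions computed by decision lists with values $\pm1$. By Hoeffding's inequality, a uniformly random function on $\Sigma_N$ agrees with a given one on more than two thirds of $\Sigma_N$ with probability at most $e^{-|\Sigma_N|/18}$. By (4) and the union bound, there is a function $s:\Sigma_N\to\{-1,1\}$ that differs from every such list on at least a third of $\Sigma_N$. Fix one for every $N$.

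Let $P_{\sigma,t}$ have $\sigma$ written on $A$. On a disjoint interval $B$, let $X$ have density 1 and let $\boldsymbol P\{Y=1\mid X\}=(1+t)/2$. Outside $A\cup B$, let the distribution be independent of $\sigma$ and $t$.

*Claim:* Let $0<\theta\le1/(20\sqrt n)$. Suppose that, for every $\sigma\in\Sigma_N$, a penalized minimizer has excess error at most $\epsilon N/(40n)$ under at least one of $P_{\sigma,0}$ and $P_{\sigma,\theta s(\sigma)}$. Then, for some $\sigma$, its excess error under $P_{\sigma,\theta s(\sigma)}$ is at least $|B|\theta/20$.

To prove the claim, note that by Pinsker's inequality the laws of the $n$-samples from these two distributions are within $\sqrt{n\theta^2/2}\le1/20$ in total variation. By (3) and Markov's inequality, the event $\ell(\phi_n)>\epsilon N/n$ therefore has probability at most $1/10$ under $P_{\sigma,0}$. The distributions $P_{\sigma,0}$ have the form (5) without its second component, so Lemma 2 gives $\boldsymbol P\{\sigma\notin G\}\le3/20$.

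Put $\hat s(\phi)=1$ if $\phi=1$ on more than half of $B$, and $\hat s(\phi)=-1$ otherwise. On $G$, the function $\sigma\mapsto\hat s(\phi^\sigma)$ is given by a decision list. Averaging over $\Sigma_N$, we find a word for which $\hat s(\phi_n)\ne s(\sigma)$ with probability at least $1/3-3/20$ under $P_{\sigma,0}$. Under $P_{\sigma,\theta s(\sigma)}$ this probability is at least $1/3-4/20>1/10$. A wrong sign costs at least $|B|\theta/2$, and the claim follows.

*The family.* A distribution is specified by a sequence of *levels* $(N_l,\sigma_l,\theta_l)$, $l\ge1$, with $\sigma_l\in\Sigma_{N_l}$ and $\theta_l\in[0,1]$. Write $\sigma_l$ on $A_l=[2^{-l-1},2^{-l})$, which has length $\alpha_l=2^{-l-1}$. On $J_1=[1/2,1]$ let $X$ have density 1.

Let $B_l$ be the open middle third of $J_l$. Let $J_{l+1}$ be the closed left third of $J_l$ if $s(\sigma_l)=1$, and the closed right third otherwise. Put $\boldsymbol P\{Y=1\mid X\}=(1+\theta_ls(\sigma_l))/2$ on $B_l$, and $1/2$ on the rest of $J_1$. The threshold at the point $\bigcap_lJ_l$ has error $L^*$. The family $\mathcal T_a$ is defined by the constraints
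$$\theta_l\le\min_{i\le l}(\alpha_i/N_i)^a,\qquad l\ge1.$$

The rule $g_k$ decodes each level by Lemma 1 and uses the threshold determined by the decoded signs. Level $i$ is decoded wrongly with probability at most $C_a(N_i/(\alpha_ik))^a$. This follows from Lemma 1 when $N_i\le\alpha_ik/2000$, and is trivial otherwise. If $i$ is the first wrongly decoded level, the error exceeds $L^*$ by at most
$$\sum_{l\ge i}|B_l|\theta_l\le3^{-i}(\alpha_i/N_i)^a.$$
Summing over $i$ gives $\mathcal E_P(g_k)\le C_ak^{-a}$ on $\mathcal T_a$.

*Parts a) and b).* Fix any admissible levels $1,\ldots,l-1$. Give each level after $l$ a fixed default word and bias zero. At level $l$, take $N$ within a factor of two of $n^{1/(a+1)}$, and
$$\theta=\min\{(\alpha_l/N)^a,\ 1/(20\sqrt n)\}.$$
For large $n$ these choices are admissible, and the claim applies with $A=A_l$ and $B=B_l$. Since $a\ge1$, some word at level $l$ gives
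$$\mathcal E_P(\phi_n)\ge\min\Big\{\frac{\epsilon N}{40n},\frac{|B_l|\theta}{20}\Big\}\ge c_{a,l}\,n^{-a/(a+1)},\tag{12}$$
with $c_{a,l}>0$. Taking $l=1$ completes a).

For b), suppose that $l-1$ levels have been fixed. Choose $n$, larger than all previous choices, for which (12) applies and $c_{a,l}\ge2\delta_n$. Fix level $l$ accordingly. Changing the levels after $l'$ moves $P$ by at most $2^{-l'}$ in total variation, and $\mathcal E_P(\phi_n)$ is continuous in this distance. We may therefore fix finitely many further levels at their defaults so that every continuation retains half of the bound (12). Repeating this step defines the required distribution.

*Part c).* Suppose that the inequality holds with remainder $u_n=o(n^{-1/2})$. Choose $N\to\infty$ with $N=o(\sqrt n)$ and $\epsilon N/40\ge C+nu_n$. Use a word of length $N$ at level 1, and defaults at all other levels.

If $\theta_1=0$, then $\mathcal E_P(g_1)=0$, so $\mathcal E_P(\phi_n)\le\epsilon N/(40n)$ for every word. The claim now provides a word for which, with $\theta_1=1/(20\sqrt n)$, the excess error of $\phi_n$ is at least a constant times $n^{-1/2}$. For that distribution and $k=8000N$, Lemma 1 gives
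$$\mathcal E_P(g_k)+\frac kn\le2\theta_1e^{-N}+\frac{8000N}n=o(n^{-1/2}),$$
a contradiction. $\square$

## VI. The Vapnik–Chervonenkis Penalty

Finally, we keep the penalty (1) and optimize only the classes. The number $k$ is then chosen automatically, but $k/n$ is replaced by its square root.

*Theorem 4:* Let $\phi_n^*$ denote structural risk minimization with the penalty (1) and any measurable tie-breaking.

a) For every rule $g_k$ and every $M$, there are finite classes $\mathcal C^{(1)},\mathcal C^{(2)},\ldots$ such that, for all $n$ and $P\in\mathcal D_M$,
$$\mathcal E_P(\phi_n^*)\le\inf_{k\ge1}\Big(\mathcal E_P(g_k)+2^{1-k}+C\sqrt{\frac kn}\Big),$$
where $C$ depends only on $M$.

b) Let $R(k)=k^{-a}$ with $a>0$. For every sequence of nonempty classes of finite VC dimension,
$$\limsup_{n\to\infty}\ n^{a/(2a+1)}\sup_{P\in\mathcal P_R}\mathcal E_P(\phi_n^*)>0.$$

*Remark:* In a) we build classes by running the given rule on artificial samples, an idea used by Benedek and Itai [7] and Hopkins *et al.* [14]. The comparison of sample sizes in b) is analogous to the maxiset argument of Autin *et al.* [5] for Gaussian model selection.

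*Proof:* a) Fix $k$ and put $\delta=2^{-k}$. Let $\pi$ be the law of the classifier produced by $g_k$ from uniform points with independent fair labels. Under $P\in\mathcal D_M$, the event $L(g_k)\le\boldsymbol EL(g_k)+\delta$ has probability at least $\delta/2$. The density of the true sample with respect to the artificial one is at most $(2M)^k$. Hence
$$\pi\{\phi:L(\phi)\le\boldsymbol EL(g_k)+\delta\}\ge q,\qquad q=\tfrac12\delta(2M)^{-k}.\tag{13}$$

Write $L(\phi)=\boldsymbol P\{Y=1\}+\langle v,\phi\rangle$ in $L_2([0,1]^d)$, where $v=p(\cdot,0)-p(\cdot,1)$ has norm at most $\sqrt M$. Let $h$ equal 1 on $(-\infty,\delta]$, equal 0 on $[2\delta,\infty)$, and be linear in between. Draw $\phi_1,\ldots,\phi_m$ independently from $\pi$. Since $\|\phi_i\|\le1$ and $h$ is $1/\delta$-Lipschitz, symmetrization and contraction [18] give
$$\boldsymbol E\sup_{\|v\|\le\sqrt M,\ |t|\le1}\Big(\int h(\langle v,\phi\rangle-t)\,\pi(d\phi)-\frac1m\sum_{i=1}^mh(\langle v,\phi_i\rangle-t)\Big)\le\frac{2(\sqrt M+1)}{\delta\sqrt m}.$$
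The right side is less than $q$ for some $m$ with $\log m=O(k)$. Let $\mathcal C^{(k)}$ be a realization for which the supremum is less than $q$.

Take $t=\boldsymbol EL(g_k)-\boldsymbol P\{Y=1\}$. By (13) the integral is at least $q$, so one of the summands is positive. Thus
$$\min_{\phi\in\mathcal C^{(k)}}L(\phi)\le\boldsymbol EL(g_k)+2\delta$$
for all $P\in\mathcal D_M$ simultaneously. Since $S(\mathcal C^{(k)},n^2)\le m$, we have $r(k,n)=O(\sqrt{k/n})$. Integrating (2) proves a).

b) We need a bound on the growth of shatter coefficients. If $\mathcal C$ has VC dimension $V\le u\le u'$, then
$$S(\mathcal C,u')\le(eu'/u)^V\,S(\mathcal C,u).\tag{14}$$
Indeed, Alon [1] and Frankl [10] showed that any family of subsets of a finite set can be replaced by a family of the same size that is closed under taking subsets and has no more traces on any subset. Apply this to the traces of $\mathcal C$ on $u'$ points. The new sets have at most $V$ elements. A random $u$-subset contains a given set of size $i\le V$ with probability $\binom ui/\binom{u'}i\ge(u/(eu'))^V$. The sets it contains are distinct traces, and (14) follows by averaging.

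Put $\gamma=a/(2a+1)<1/2$ and $H_j(n)=2nr(j,n)^2$. Let $j_n$ be the selected index, and set
$$e_n=\sup_{\mathcal P_R}\boldsymbol EL(\phi_n^*),\qquad\rho_n=\sup_{\mathcal P_R}\boldsymbol E\,r(j_n,n).$$
Assume, for a contradiction, that $n^\gamma e_n\to0$.

For large $n$ we have $r(j_n,n)\le1+r(1,n)\le2$, so $H_{j_n}(n)\le8n$. The VC dimension of the selected class is then less than $n^2$ and at most $H_{j_n}(n)/\log2$. By (14), for every integer $\lambda\ge2$,
$$r(j_n,\lambda n)\le\kappa\,r(j_n,n),\qquad\kappa=\sqrt{\frac{1+\log_2(e\lambda^2)}\lambda}.$$
Fix $\lambda$ so large that $\kappa\le\lambda^{-\gamma}/2$.

On a sample of size $\lambda n$, compare the selected classifier with the one selected from an independent sample of size $n$. Empirical errors are nonnegative, so taking expectations yields
$$\rho_{\lambda n}\le e_n+\kappa\rho_n.$$
It follows that $n^\gamma\rho_n\to0$ along the powers of $\lambda$.

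For such $n$, take $N$ within a factor of two of $n^{1-2\gamma}=n^{1/(2a+1)}$, and take $\theta=R(4000N)$, which is of order $n^{-\gamma}$. Put $H=18n\rho_n^2=o(N)$. By Markov's inequality, for every $\sigma\in\Sigma_N$ some class with $H_j(n)\le H$ contains a classifier $\phi_\sigma$ whose error under $P_\sigma$ is at most $3e_n=o(\theta)$.

Draw one uniform point from each cell of $B$. On these $N$ points, the expected number of disagreements between $\phi_\sigma$ and $\sigma$ is $o(N)$, uniformly in $\sigma$. For some choice of the points, at least half of the words therefore have fewer than $N/16$ disagreements, and their classifiers have distinct traces. Hence
$$2^{N/8-1}\le\sum_{j:\,H_j(n)\le H}S(\mathcal C^{(j)},n^2)\le\sum_{j\ge1}e^{H-j}\le e^H.$$
This contradicts $H=o(N)$ and concludes the proof. $\square$
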